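\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\dvc}{d_{\mathrm{VC}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\alo}{\underline{a}}
\newcommand{\ahi}{\overline{a}}

\begin{document}
\title{Haussler's constant is 2 for local packings of VC classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the number of $\eps$-separated binary vectors of VC-dimension $d$ that fit in a ball of radius $C\eps$. For fixed $d$ and $C>1/2$, as $\eps\to0$, this number is at most $(d+1+o(1))(2/\eps)^d$, and the bound is attained up to a factor of $6.239$. This removes a factor $e^{d+1}$ from Haussler's packing bound for such local packings, and determines both the base and the order of the prefactor. For $d=2$ the maximum is $(8+o(1))/\eps^2$. As $C$ decreases to $1/2$, the optimal prefactor tends to the reciprocal of a hypergraph Tur\'an density. For subsets of intersection-closed classes we obtain bounds without any restriction on the radius, and find the exact growth rate in $d$ at every separation $\eps\le1/2$. For arbitrary classes of unrestricted radius only our lower bounds apply, and Haussler's problem remains open.
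\end{abstract}

\section{Introduction and statement of results}

Many estimates in statistics, learning theory and discrete geometry depend on a function class only through the number of its members that can be mutually far apart. For $F\subseteq\{0,1\}^n$, distance is measured by
\[
\rho(f,g)=\frac1n\,|\{i: f_i\neq g_i\}|.
\]
If $F$ has VC-dimension at most $d$, then Sauer's lemma \cite{sauer} gives
\begin{equation}\label{eq:sauer}
|F|\le\sum_{i=0}^d\binom ni\le(n+1)^d .
\end{equation}
The dependence on $n$ disappears once distinct members are required to be at distance at least $\eps$ \cite{dudley}. Let $M(\eps,d)$ be the largest size of such an $\eps$-separated class of VC-dimension at most $d$, over all $n$. Haussler \cite{haussler} proved that
\begin{equation}\label{eq:haussler}
M(\eps,d)\le e(d+1)\left(\frac{2e}{\eps}\right)^d=e^{d+1}\cdot(d+1)\left(\frac2\eps\right)^d .
\end{equation}
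The exponent of $1/\eps$ is optimal, and he asked for the best constant in the base, which we formalize as
\[
c_0=\limsup_{d\to\infty}\Bigl(\limsup_{\eps\to0}\,\eps^dM(\eps,d)\Bigr)^{1/d}.
\]
His own lower bound has base $1/2e$. Bshouty, Li and Long \cite{bll} and Gottlieb, Kontorovich and Mossel \cite{gkm} gave examples with base $1$. A standard example in fact gives $c_0\ge2$: the roughly $q^d$ hyperplanes of the $d$-dimensional projective space over $\mathbb F_q$ have VC-dimension $d$ and pairwise distances about $2/q$.

These hyperplanes all lie in one ball of radius about $\eps/2$. We study packings of this kind. Let $M(\eps,d,C)$ be the largest size of an $\eps$-separated class of VC-dimension at most $d$ that lies in a ball of radius $C\eps$. Such \emph{local packing numbers} define the doubling dimension, which governs generalization bounds \cite{bll} and the size of $\eps$-nets \cite{kz}. By the example above, locality does not lower the exponent of $1/\eps$. Shallow packing lemmas \cite{deg} exploit locality under further assumptions on the shatter function. Under a bound on the VC-dimension alone, we know of no published improvement of the constant in (\ref{eq:haussler}) for small $\eps$.

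We state the results in terms of
\[
\alo_d(C)=\liminf_{\eps\to0}\Bigl(\frac\eps2\Bigr)^dM(\eps,d,C),\qquad
\ahi_d(C)=\limsup_{\eps\to0}\Bigl(\frac\eps2\Bigr)^dM(\eps,d,C).
\]
Let $t_d$ be the Tur\'an density: the least asymptotic density of a $d$-uniform hypergraph in which every $d+1$ vertices contain an edge. Our main result, Theorem \ref{thm:main} (Section \ref{sec:upper}), and the matching Theorem \ref{thm:turan} (Section \ref{sec:lower}) show that for every $d\ge1$ and every fixed $C>1/2$,
\begin{equation}\label{eq:summary}
\frac{d+1}{6.239}\ \le\ \frac1{t_d}\ \le\ \alo_d(C)\ \le\ \ahi_d(C)\ \le\ d+1 .
\end{equation}
The first inequality is a theorem of Pikhurko \cite{pikhurko}. Thus, for local packings and $\eps\to0$, the whole factor $e^{d+1}$ in (\ref{eq:haussler}) can be deleted, while both the base $2$ and the linear prefactor are necessary.

In two cases we find the constant exactly (Corollary \ref{cor:exact}). For $d=2$ and every $C>1/2$,
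\[
M(\eps,2,C)=(8+o(1))/\eps^2,
\]
where (\ref{eq:haussler}) gives about $241/\eps^2$. For every $d$, both $\alo_d(C)$ and $\ahi_d(C)$ tend to $1/t_d$ as $C\downarrow1/2$. A formula for the local constant that is valid for all $d$ and $C$ would therefore solve Tur\'an's problem \cite{turan}, which is open for every $d\ge3$.

For intersection-closed classes, such as axis-parallel boxes or linear subspaces, the argument needs neither locality nor a limit. Theorem \ref{thm:closed} (Section \ref{sec:closed}) bounds every $\eps$-separated subset of such a class by $1+(d+1)(2/\eps)^d$. It also covers the nearly orthogonal regime of \cite{gkm}, in which $\gamma=1-2\eps$ is fixed and $d\to\infty$. Together with Theorem \ref{thm:random}, it shows that for intersection-closed classes and every fixed $\gamma\in[0,1)$, the maximal packing number is
\[
\left(\frac{2}{1-\sqrt\gamma}\right)^d
\]
up to a factor polynomial in $d$. At $\gamma=0$ the base is $2$, whereas the bound of \cite{gkm}, which holds for all classes, has base $4$.

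We do not settle Haussler's question for arbitrary classes of unrestricted radius. There we prove only the lower bounds. They show that even if $c_0=2$, the prefactor must grow at least linearly in $d$.

The proof does not use the one-inclusion graph on which (\ref{eq:haussler}) rests. We order the $d$-sets of coordinates by the number of members containing them, and assign to each member those of its $d$-subsets that few single exchanges can improve. A dimension count shows that every member receives many such sets. The VC condition shows that almost none of them is assigned twice.

Several ingredients have precedents. The language of violators comes from LP-type problems. For nondegenerate problems, the number of bases with a given number of violators is known exactly (G\"artner and Welzl \cite{gw}; see Campi and Garatti \cite{cg} for a continuous form). Our Lemma \ref{lem:count} is a lower bound that holds for an arbitrary order, at the cost of a factor $d+1$. Its proof is a general-position argument of the kind used for weak saturation and bootstrap percolation \cite{alon,kalai,bbmr}. The lower bound in (\ref{eq:summary}) applies a packing theorem of Frankl and F\"uredi \cite{ff} to Tur\'an systems. Constant-weight codes were used as examples of small VC-dimension by Hu, Weinberger and Shayevitz \cite{hws}.

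\section{Definitions and notation}\label{sec:def}

We identify vectors in $\{0,1\}^n$ with subsets of $[n]=\{1,\dots,n\}$, so that $\rho(f,g)=|f\sd g|/n$. We write $S+x$ for $S\cup\{x\}$ and $S-x$ for $S\setminus\{x\}$. The \emph{trace} of $f$ on $R\subseteq[n]$ is $f\cap R$. A class $F$ \emph{shatters} $R$ if every subset of $R$ is the trace of a member, and $\dvc(F)$ is the largest size of a shattered set. Throughout, $d\ge1$ and $0<\eps\le1$.

Balls may be centered at any point of the cube. Replacing every $f$ by $f\sd f_0$ changes neither distances nor shattered sets. In the definition of $M(\eps,d,C)$ we may therefore assume that $|f|\le C\eps n$ for all $f\in F$.

The \emph{degree} of $A\subseteq[n]$ in $F$ is
\[
w(A)=|\{f\in F: A\subseteq f\}|.
\]
A class is \emph{intersection-closed} if it contains the intersection of any two of its members. The \emph{intersection closure} of $F$ consists of the intersections of the nonempty subfamilies of $F$.

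A \emph{Tur\'an system} on an $r$-set, $r>d$, is a family of $d$-subsets such that every $(d+1)$-subset contains one of them. Let $T(r,d)$ be the least size of such a system. The ratio $T(r,d)/\binom rd$ is nondecreasing in $r$ and at least $1/(d+1)$, and $t_d$ is its limit. Mantel's theorem gives $t_2=1/2$. Tur\'an showed that $t_3\le4/9$ and conjectured equality. By \cite[Theorem 1.1]{pikhurko},
\begin{equation}\label{eq:pikhurko}
t_d\le\frac{6.239}{d+1}\qquad\text{for all }d\ge1 .
\end{equation}

\section{Upper estimates on local packings}\label{sec:upper}

\subsection{Preliminaries: violators and $\tau$}\label{sec:prelim}

Let $X$ be a finite set whose $d$-subsets are linearly ordered. A point $x\in X\setminus S$ \emph{violates} the $d$-set $S$ if some $d$-subset of $S+x$ precedes $S$. We call $S$ \emph{$k$-terminal} if it has fewer than $k$ violators. For $k\ge1$ and $r\ge k+d-1$, let $\tau(d,k,r)$ be the least possible number of $k$-terminal sets, over all $X$ with $k+d-1\le|X|\le r$ and all orders. Lemma \ref{lem:count} shows that
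\begin{equation}\label{eq:tau}
\tau(d,k,r)\ge\frac1{d+1}\binom{k+d}{d}.
\end{equation}

Given a class $F$, we order the $d$-subsets of $[n]$ by increasing degree, breaking ties arbitrarily. Let $h(S)\supseteq S$ be the set of points of $[n]$ that do not violate $S$. By the choice of the order,
\begin{equation}\label{eq:light}
x\in h(S)\setminus S\quad\Longrightarrow\quad w(S)\le w(A)\ \text{ for every $d$-subset $A$ of $S+x$.}
\end{equation}
For a given $k$, we say that $S$ is \emph{assigned} to $f\in F$ if $S\subseteq f$ and $|f\setminus h(S)|<k$. Whether $x$ violates $S$ depends only on the order among the subsets of $S+x$. Hence the sets assigned to $f$ are exactly the $k$-terminal sets of the order induced on $f$. In particular, if $k+d-1\le|f|\le r$, then at least $\tau(d,k,r)$ sets are assigned to $f$.

\subsection{Main result}

We first treat sets of bounded size.

\begin{theorem}\label{thm:finite}
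Fix integers $d,k\ge1$ and $r\ge k+d-1$. Let $F$ be a class of subsets of $[n]$ with $\dvc(F)\le d$, such that $|f|\le r$ for all $f\in F$ and $|f\sd g|\ge2k-1$ for all distinct $f,g\in F$. Then, as $n\to\infty$,
\[
|F|\le\bigl(1+O(n^{-1/(d+1)})\bigr)\frac{\binom nd}{\tau(d,k,r)},
\]
where the implied constant depends only on $d$ and $r$.
\end{theorem}

\begin{proof}
Let $J\subseteq[n]$ have positive degree. A \emph{blocker} of $J$ is an inclusion-minimal set $B\subseteq[n]\setminus J$ that meets every member of $F$ containing $J$. Blockers are nonempty.

We note that $J$ has at most $r^b$ blockers of size $b$. Indeed, fix an order on $F$ and build a blocker $B$ one point at a time. While the current set $B'$ is a proper subset of $B$, minimality provides a member that contains $J$ and misses $B'$. The first such member depends only on $J$ and $B'$, and one of its at most $r$ points lies in $B$.

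The VC condition supplies blockers:
\begin{itemize}
\item[($*$)] If $R\subseteq f\in F$ and $|R|=d+1$, then there are $J\subseteq R$ and a blocker $B\subseteq R\setminus J$ of $J$.
\end{itemize}
To see this, let $J$ be a subset of $R$ that is not a trace. It has positive degree because $J\subseteq f$, and every member containing $J$ meets $R\setminus J$.

\medskip\noindent\emph{Step 1: only $O(n^{d-1})$ sets are assigned more than once.}
Suppose that $S$ is assigned to two distinct members $f$ and $g$. At most $2k-2$ points of $f\sd g$ lie outside $h(S)$. So some $x\in h(S)$ lies in exactly one of them, say $x\in f\setminus g$. Put $R=S+x$. Since $g$ contains $S$ but not $R$, we have $|R|=d+1$ and $w(R)<w(S)$.

Take $J$ and $B$ as in ($*$). If $B=\{y\}$, then every member containing $R-y$ contains $J$, and hence $y$. This gives $w(R-y)=w(R)<w(S)$, contrary to (\ref{eq:light}). Therefore $|B|\ge2$.

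The set $R$ is specified by choosing $J$, then $B$, then the remaining points. For $|J|=j$ and $|B|=b\ge2$, the number of choices is at most
\[
n^j\cdot r^b\cdot n^{d+1-j-b}\le r^{d+1}n^{d-1}.
\]
There are thus $O(n^{d-1})$ possibilities for $R$, and so also for $S$.

\medskip\noindent\emph{Step 2: no set is assigned to many typical members.}
Put $\eta=n^{-1/(d+1)}$. For a $d$-set $A$ of positive degree, let $U(A)$ be the union of all blockers of size at most $d+1$ of all subsets of $A$. Then $|U(A)|\le u$ for a constant $u=u(d,r)$. Call $f\in F$ \emph{typical} if
\[
w(A+y)\ge\eta\,w(A)\qquad\text{for every $d$-set $A\subseteq f$ and every }y\in f\cap U(A).
\]
An atypical member contains a set $A+y$ with $y\in U(A)$ and $w(A+y)<\eta\,w(A)$. The number of atypical members is therefore at most
\begin{equation}\label{eq:atypical}
\sum_{|A|=d}u\,\eta\,w(A)\le u\,\eta\binom rd|F|=O(\eta)\,|F|.
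\end{equation}

For a $d$-set $S$ of positive degree, let
\[
P(S)=\{x\in[n]: w(S+x)\ge\eta\,w(S)\}.
\]
This set contains $S$. Since $\sum_xw(S+x)\le r\,w(S)$, it has at most $r/\eta$ points.

We claim that $f\cap h(S)\subseteq P(S)$ for every typical $f\supseteq S$. Let $x\in f\cap h(S)$ with $x\notin S$, and apply ($*$) to $R=S+x$. Pick $y\in B$ and put $A=R-y$. Then $J\subseteq A$, so $y\in f\cap U(A)$. Typicality and (\ref{eq:light}) give
\[
w(S+x)=w(A+y)\ge\eta\,w(A)\ge\eta\,w(S),
\]
which proves the claim.

It follows that a typical member to which $S$ is assigned has at most $k-1$ points outside $P(S)$. Two such members with the same trace on $P(S)$ differ in at most $2k-2$ points, so they are equal. By (\ref{eq:sauer}), $S$ is assigned to at most $(r/\eta+1)^d$ typical members.

\medskip\noindent\emph{Step 3: counting.}
Call a member \emph{small} if it has at most $k+d-2$ points. Two distinct small members cannot share $d-1$ points, as they would then differ in at most $2k-2$. Hence there are at most $\sum_{i<d}\binom ni=O(n^{d-1})$ small members.

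Let $N$ be the number of typical members that are not small. Each of them is assigned at least $\tau(d,k,r)$ sets, so Steps 1 and 2 give
\[
N\,\tau(d,k,r)\le\binom nd+O(n^{d-1}\eta^{-d})=\binom nd+O(\eta\,n^d).
\]
By (\ref{eq:atypical}) we have $(1-O(\eta))|F|\le N+O(n^{d-1})$. Since $\tau(d,k,r)\le\binom rd$, the theorem follows.
\end{proof}

A random projection reduces any local packing to this case.

\begin{theorem}\label{thm:main}
Let $d\ge1$ and $C>1/2$. Then
\begin{itemize}
\item[(a)] $\ahi_d(C)\le d+1$;
\item[(b)] $\ahi_2(C)\le2$;
\item[(c)] $\lim_{C\downarrow1/2}\ahi_d(C)\le1/t_d$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $\delta\in(0,1/2)$ and then a large $K$. Put
\[
k=\lfloor(1-\delta)K/2\rfloor,\qquad r=\lfloor(C+\delta)K\rfloor,
\]
so that $r\ge k+d-1$. Let $F$ attain $M(\eps,d,C)$. Lemma \ref{lem:sample} yields a class of at least $(1-\delta)|F|$ subsets of $[\lceil K/\eps\rceil]$ that satisfies the hypotheses of Theorem \ref{thm:finite} with these $k$ and $r$. Letting $\eps\to0$ with $K$ fixed, we obtain
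\begin{equation}\label{eq:key}
\ahi_d(C)\le\frac{(K/2)^d}{(1-\delta)\,d!\,\tau(d,k,r)} .
\end{equation}
By (\ref{eq:tau}), $d!\,\tau(d,k,r)\ge k^d/(d+1)$. Letting $K\to\infty$ and then $\delta\to0$ proves (a). For $d=2$, Lemma \ref{lem:count}(b) gives $2\tau(2,k,r)\ge k^2/2$, and (b) follows in the same way.

For (c), fix $s>d$. The ratio $r/k$ tends to $2C$ as $K\to\infty$ and then $\delta\to0$. So (\ref{eq:key}) and Lemma \ref{lem:count}(c) give
\[
\ahi_d(C)\le\left(1-(2C-1)(d+1)\binom s{d+1}\right)^{-1}\frac{\binom sd}{T(s,d)}
\]
whenever the expression in parentheses is positive. Let $C\downarrow1/2$ and then $s\to\infty$. The limit in $C$ exists by monotonicity.
\end{proof}

\noindent{\bf Remark:} Locality enters through the bound $r^b$ on the number of blockers and through the bounds in Step 2. When $r$ is proportional to $n$ these are too weak, which is why the proof does not determine $c_0$.

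\section{Global bounds for intersection-closed classes}\label{sec:closed}

In an intersection-closed class no set is assigned to two distant members, so the error terms of Theorem \ref{thm:finite} vanish. The reason is the known fact that in such a class of VC-dimension $d$, minimal spanning sets have at most $d$ points \cite{hsw}.

\begin{theorem}\label{thm:closed}
Let $F$ be an $\eps$-separated subset of an intersection-closed class $G$ with $\dvc(G)\le d$. Then
\begin{itemize}
\item[(a)] $|F|\le1+(d+1)(2/\eps)^d$;
\item[(b)] if $\eps=(1-\gamma)/2$ with $0\le\gamma<1$, then $|F|\le3(d+1)^3\bigl(2/(1-\sqrt\gamma)\bigr)^d$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $0<p\le1/2$. Suppose that, in every dimension, an open ball of radius $p$ contains at most $L$ points of any $\eps$-separated set. We show that
\begin{equation}\label{eq:cover}
|F|\le L\bigl(1+(d+1)p^{-d}\bigr).
\end{equation}
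Repeating every coordinate equally often preserves all the hypotheses, so we may take $n$ arbitrarily large. Put $k=\lfloor pn\rfloor-d$ and assign sets as in Section \ref{sec:prelim}.

Let $S$ be assigned to $f$, let $x\in f\cap h(S)$ with $x\notin S$, and put $R=S+x$. Suppose that $R-y$ were the trace on $R$ of a member of $F$ for every $y\in R$. Intersections of these members would give every proper subset of $R$, and $f$ gives $R$ itself, so $G$ would shatter $R$. Hence $w(R-y)=w(R)$ for some $y\in R$. By (\ref{eq:light}), $w(S)\le w(R)$, which means that every member of $F$ containing $S$ contains $x$.

Let $c(S)$ be the intersection of the members of $F$ containing $S$. We have shown that $f\cap h(S)\subseteq c(S)\subseteq f$, so $\rho(f,c(S))<p$. Thus $S$ is assigned to at most $L$ members. At most $L$ members have fewer than $k+d-1$ points, since they lie within distance less than $p$ of the empty set. By (\ref{eq:tau}),
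\[
|F|\le L+L(d+1)\binom nd\Big/\binom{\lfloor pn\rfloor}{d}.
\]
Letting $n\to\infty$ gives (\ref{eq:cover}).

For (a), take $p=\eps/2$ and $L=1$.

For (b), put $p_0=(1-\sqrt\gamma)/2$, so that $\eps=2p_0(1-p_0)$, and take $p=p_0d/(d+1)$. We bound $L$ by the usual Johnson argument. Suppose that $L$ sets of size less than $pn$ are $\eps$-separated, and let $q_x$ be the fraction of them containing $x$. Averaging the distance over all ordered pairs and using concavity,
\[
\Bigl(1-\frac1L\Bigr)\eps\le\frac1n\sum_x2q_x(1-q_x)\le2p(1-p).
\]
Since $p_0\le1-p_0$, we have $1-p_0-p\ge(1-p_0)/(d+1)$. Therefore
\[
L\le\frac{p_0(1-p_0)}{(p_0-p)(1-p_0-p)}\le(d+1)^2 .
\]
Finally, $p^{-d}\le e\,p_0^{-d}$ and $(3-e)(d+1)p_0^{-d}\ge4(3-e)>1$. So (\ref{eq:cover}) gives $|F|\le3(d+1)^3p_0^{-d}$.
\end{proof}

\section{Lower bounds on the constant and the prefactor}\label{sec:lower}

In the simplest examples, every $d$-subset of a member lies in no other member. This is more than the VC condition requires. It is enough that every $(d+1)$-subset of a member contain one such private $d$-set.

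We use the following theorem of Frankl and F\"uredi \cite{ff}. Let $H$ be a fixed nonempty family of $d$-subsets of an $r$-set. Then, as $n\to\infty$, there is a family of $(1-o(1))\binom nd/|H|$ subsets of $[n]$ of size $r$ such that each member $f$ carries a copy $H_f$ of $H$, and no set of $H_f$ is contained in another member.

\begin{theorem}\label{thm:turan}
For every $d\ge1$ and $C>1/2$,
\[
\liminf_{\eps\to0}\Bigl(\frac\eps2\Bigr)^dM(\eps,d)\ \ge\ \alo_d(C)\ \ge\ \frac1{t_d}\ \ge\ \frac{d+1}{6.239}.
\]
The packings that show this can be chosen inside intersection-closed classes of VC-dimension at most $d$.
\end{theorem}

\begin{proof}
Fix $r>d$ with $r/(2(r-d))<C$, and let $H$ be a Tur\'an system of size $T(r,d)$ on $r$ points. Let $F$ be the family given by the Frankl--F\"uredi theorem for $n=\lfloor2(r-d)/\eps\rfloor$, and let $G$ be its intersection closure.

Suppose that $G$ shatters a $(d+1)$-set $R$. Then $R\subseteq f$ for some $f\in F$, so $R$ contains some $S\in H_f$. The only member of $F$ containing $S$ is $f$, and hence the same is true in $G$. Thus $S$ is not a trace on $R$, a contradiction. So $\dvc(G)\le d$.

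Two members of $F$ share at most $d$ points, because any $d+1$ points of $f$ include a set of $H_f$. Their distance is therefore at least $2(r-d)/n\ge\eps$. All members lie at distance $r/n$ from the empty set, which is at most $C\eps$ for small $\eps$. Consequently,
\[
\alo_d(C)\ge\frac{(r-d)^d}{d!\,T(r,d)}.
\]
Let $r\to\infty$ and apply (\ref{eq:pikhurko}).
\end{proof}

In particular, Theorem \ref{thm:closed}(a) is also sharp up to the factor $6.239$ as $\eps\to0$. Combining Theorems \ref{thm:main} and \ref{thm:turan} with $t_2=1/2$ gives the exact values announced earlier.

\begin{corollary}\label{cor:exact}
\leavevmode
\begin{itemize}
\item[(a)] For every $C>1/2$, $\eps^2M(\eps,2,C)\to8$ as $\eps\to0$.
\item[(b)] For every $d\ge1$, both $\alo_d(C)$ and $\ahi_d(C)$ tend to $1/t_d$ as $C\downarrow1/2$. For $d=3$, this limit equals $9/4$ if and only if Tur\'an's conjecture $t_3=4/9$ holds.
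\end{itemize}
\end{corollary}

We now show that the base in Theorem \ref{thm:closed}(b) is optimal for every $\gamma$.

\begin{theorem}\label{thm:random}
Fix $0\le\gamma<1$. There is $c_\gamma>0$ such that, for all large $d$, some intersection-closed class of VC-dimension at most $d$ has a $(1-\gamma)/2$-separated subset of size at least
\[
c_\gamma\,d^{-3}\left(\frac2{1-\sqrt\gamma}\right)^d .
\]
\end{theorem}

\begin{proof}
For $\gamma=0$, take the linear subspaces of $\mathbb F_2^d$. Among any $d+1$ vectors one lies in the span of the others, so the VC-dimension is at most $d$. The kernels of the $2^d$ linear functionals are at pairwise distance $1/2$.

For $\gamma>0$, put $\eps=(1-\gamma)/2$, $p=(1-\sqrt\gamma)/2$ and $q=p(1+1/d)$. For large $d$,
\[
2q(1-q)-\eps=2(q-p)(1-p-q)\ge p\sqrt\gamma/d .
\]
Let
\[
n=\left\lceil\frac{2d^3\ln(1/p)}{p^2\gamma}\right\rceil,\qquad N=\lfloor q^{-d}/n\rfloor.
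\]
Draw $N$ independent subsets of $[n]$, including each point independently with probability $q$. By Hoeffding's inequality, a given pair is at distance less than $\eps$ with probability at most $\exp(-2np^2\gamma/d^2)\le p^{4d}$. There are at most $p^{-2d}$ pairs, so separation fails with probability at most $p^{2d}\le1/4$.

If the intersection closure shatters a $(d+1)$-set $R$, then for each $y\in R$ one of the $N$ sets has trace $R-y$, and these $d+1$ sets are distinct. The probability that this happens for some $R$ is at most
\[
\binom n{d+1}(Nq^d)^{d+1}\le\frac1{(d+1)!}\le\frac12 .
\]
With positive probability neither failure occurs. The bound follows from $q^{-d}\ge p^{-d}/e$.
\end{proof}

\section{Technical Lemmata}\label{sec:tech}

The constants in our upper bounds all come from the following count of terminal sets.

\begin{lemma}\label{lem:count}
Let $d,k\ge1$ and $r\ge k+d-1$.
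\begin{itemize}
\item[(a)] $\tau(d,k,r)\ge\frac1{d+1}\binom{k+d}d$.
\item[(b)] If $d=2$, then $\tau(2,k,r)\ge k(k+1)/4$.
\item[(c)] If $d<s\le k$ and $r\le(1+\xi)k$, then
\[
\tau(d,k,r)\ge\left(1-\xi(d+1)\binom s{d+1}\right)\frac{T(s,d)}{\binom sd}\binom kd .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Fix $X$ with $k+d-1\le|X|\le r$ and an order on its $d$-subsets. Let $\mathcal T$ be the family of $k$-terminal sets.

(a) If $|X|=k+d-1$, then every $d$-set is terminal, and
\[
|\mathcal T|=\frac k{k+d}\binom{k+d}d\ge\frac1{d+1}\binom{k+d}d .
\]
Assume now that $|X|\ge k+d$. Let $\Lambda$ be the space of real linear forms in $z_1,\dots,z_k$. Choose distinct reals $\alpha_x$ for $x\in X$, and put
\[
\lambda_x=z_1+\alpha_xz_2+\dots+\alpha_x^{k-1}z_k,\qquad\lambda_A=\prod_{x\in A}\lambda_x .
\]
Any $k$ of the forms $\lambda_x$ are a basis of $\Lambda$. The space of polynomials
\[
W=\sum_{S\in\mathcal T}\lambda_S\Lambda
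\]
has dimension at most $k|\mathcal T|$.

We claim that $\lambda_S\Lambda\subseteq W$ for every $d$-set $S$, and argue by induction along the order. For terminal $S$ this holds by definition. Otherwise $S$ has at least $k$ violators. For each violator $x$ we can write $S+x=S'+y$ with $S'$ preceding $S$, and so
\[
\lambda_S\lambda_x=\lambda_{S'}\lambda_y\in W .
\]
The forms of the violators span $\Lambda$, which proves the claim. In particular, $\lambda_R\in W$ for every $(d+1)$-set $R\subseteq X$.

Fix $Y\subseteq X$ with $|Y|=k+d$, and let $R\subseteq Y$ have size $d+1$. The $k-1$ forms indexed by $Y\setminus R$ have a common zero $v\ne0$, and no other $\lambda_x$ vanishes at $v$. Hence $\lambda_R(v)\neq0$, while $\lambda_{R'}(v)=0$ for every other $(d+1)$-set $R'\subseteq Y$. These polynomials are therefore linearly independent, and
\[
k|\mathcal T|\ge\dim W\ge\binom{k+d}{d+1}=\frac k{d+1}\binom{k+d}d .
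\]

(b) We use induction on $k$, for all $X$ with $|X|\ge k+1$, starting from the trivial case $k=0$. If every pair is terminal, then $|\mathcal T|\ge\binom{k+1}2$ and we are done. Otherwise let $\{a,b\}$ be the first nonterminal pair. For each of its at least $k$ violators $x$, one of $\{a,x\}$ and $\{b,x\}$ is earlier, and hence terminal. So one of the two points, say $a$, lies in at least $k/2$ terminal pairs.

On passing to $X-a$, each remaining pair loses at most one violator. Every $(k-1)$-terminal pair of $X-a$ is therefore $k$-terminal in $X$. This gives
\[
|\mathcal T|\ge\frac k2+\frac{(k-1)k}4=\frac{k(k+1)}4 .
\]

(c) Put $m=|X|$, and call a $(d+1)$-set \emph{uncovered} if it contains no terminal set. If $m-d<k$, there are no uncovered sets. Otherwise, write an uncovered set as $S+x$, where $S$ is its first $d$-subset. Then $S$ has at least $k$ violators and $x$ is not one of them. So the proportion of uncovered sets is at most
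\[
\frac{\binom md(m-d-k)}{\binom m{d+1}}=(d+1)\frac{m-d-k}{m-d}\le\xi(d+1).
\]
With probability at least $1-\xi(d+1)\binom s{d+1}$, a uniformly random $s$-subset of $X$ contains no uncovered set. In that event it contains at least $T(s,d)$ terminal sets. The expected number of terminal sets that it contains is $|\mathcal T|\binom sd/\binom md$. Since $m\ge k$, the bound follows.
\end{proof}

It remains to justify the projection in Theorem \ref{thm:main}. We use the Vapnik--Chervonenkis inequality in the following form \cite{vc,dl}. Let $\mathcal A$ have VC-dimension at most $d$, and let $x_1,\dots,x_\ell$ be independent with law $\mu$. Then
\begin{equation}\label{eq:vc}
\E\max_{A\in\mathcal A}\bigl|\,|\{i:x_i\in A\}|-\ell\mu(A)\bigr|\le c\sqrt{d\,\ell\ln(\ell+1)}\le c_d\,\ell^{2/3},
\end{equation}
where $c$ is absolute and $c_d$ depends only on $d$. We apply this inside each member separately, so that the sample size needs no factor $\log(1/\eps)$.

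\begin{lemma}\label{lem:sample}
Fix $d\ge1$, $C>0$ and $\delta\in(0,1/2)$, and let $K$ be sufficiently large in terms of them. Let $F$ be an $\eps$-separated class of subsets of $[n]$ with $\dvc(F)\le d$ and $|f|\le C\eps n$ for all $f\in F$. Put $m=\lceil K/\eps\rceil$. Then there is a class $F'$ of subsets of $[m]$ such that
\begin{itemize}
\item[(a)] $\dvc(F')\le d$ and $|F'|\ge(1-\delta)|F|$;
\item[(b)] every member of $F'$ has at most $(C+\delta)K$ points;
\item[(c)] distinct members of $F'$ differ in at least $(1-\delta)K$ points.
\end{itemize}
\end{lemma}

\begin{proof}
Draw $x_1,\dots,x_m$ independently and uniformly from $[n]$, and put $f'=\{i:x_i\in f\}$. For $f\in F$, let
\[
Z_f=\max_{g\in F\cup\{\emptyset\}}\Bigl|\,|f'\setminus g'|-\frac mn|f\setminus g|\,\Bigr| .
\]
If $f$ is empty, then $Z_f=0$. Otherwise $\ell=|f'|$ is binomial, with mean at most $C\eps m\le C(K+1)$. Conditionally on $f'$, the sample points that lie in $f$ are independent and uniform on $f$. The sets $f\setminus g$ with $g\in F$ have VC-dimension at most $d$, and $g=\emptyset$ contributes no conditional deviation. By (\ref{eq:vc}) and Jensen's inequality,
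\[
\E Z_f\le c_d\,\E\,\ell^{2/3}+\E|\ell-\E\ell|\le c_d\bigl(C(K+1)\bigr)^{2/3}+\bigl(C(K+1)\bigr)^{1/2}.
\]

Call $f$ \emph{good} if $Z_f\le\delta K/2$. For large $K$, Markov's inequality shows that each $f$ is good with probability at least $1-\delta$. Fix a sample with at least $(1-\delta)|F|$ good members, and let $F'$ consist of the sets $f'$ with $f$ good.

For good $f$ and large $K$ we have $|f'|\le C(K+1)+\delta K/2\le(C+\delta)K$, which is (b). For distinct good $f$ and $g$,
\[
|f'\sd g'|\ge m\rho(f,g)-Z_f-Z_g\ge(1-\delta)K .
\]
This proves (c), and shows that distinct good members have distinct images. Finally, if $F'$ shatters $I\subseteq[m]$, then the points $x_i$ with $i\in I$ are distinct and shattered by $F$. This completes the proof of (a).
\end{proof}

\end{document}
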